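\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\allowdisplaybreaks[4]

\begin{document}

\title{Global and High-Precision Computation of Information Bottleneck: Capacity and Slope Determine the Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Information Bottleneck (IB) problem is NP-hard in general, and its iterative solvers carry only local guarantees. We prove that its global optimum can be computed to $b$ bits, in time polynomial in $b$ and in the input length $L$, whenever two quantities are bounded. These are the Shannon capacity of the channel from the observation to the target, and the slope of the relevance-compression function at the requested point. The alphabets may be arbitrarily large. With capacity at most $C$ and slope at most $\Lambda$, where $C,\Lambda\ge1$, the running time is $(L+b)^{\exp(O(\Lambda C))}$. Under the Exponential Time Hypothesis, time $(L+b)^{\exp(\Omega(\Lambda C))}$ is necessary once $\Lambda\ge3$ and $\Lambda C$ is large. The algorithm works on the dual of the semi-relaxed IB model and recovers the best decoder from a bounded number of linear measurements. For targets with $K$ labels, a second algorithm needs no slope bound, and its exponent $O(K)$ is optimal under the same hypothesis.
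\end{abstract}

\section{Introduction}

The Information Bottleneck (IB) \cite{tishby,ww} measures how many nats about an observation $X$ must be kept in order to retain a given amount of information about a target $Y$. Over Markov chains $Y\leftrightarrow X\leftrightarrow T$, this tradeoff is the relevance-compression function
\begin{equation}\label{RI}
R(I):=\min_{P_{T|X}}\{I(T;X):\ I(T;Y)\ge I\}.
\end{equation}
It arises in source coding and in representation learning \cite{zaidi,goldfeld}. Closed forms are rare, so one wants an algorithm that is efficient, precise and provably correct.

The classical solver is an iteration of Blahut--Arimoto type \cite{tishby}. Later methods use operator splitting \cite{admm}, optimal transport \cite{ibot} or root tracking \cite{agmon}. Chen \emph{et al.} \cite{abp} introduced a semi-relaxed model, in which the decoders are free variables, and derived from it the Alternating Bregman Projection (ABP) algorithm. ABP works directly at a prescribed threshold $I$ and decreases the objective at each step. However, its analysis concerns stationary points, and it does not bound the distance to $R(I)$.

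Much less is known about the global optimum. Hirche and Winter \cite{hw} reduce the alphabets to size $(2/\eps)^{|\mathcal Y|}$ at a loss that vanishes with $\eps$. This size is exponential in the number of requested digits, even for two labels. Recently, Bruno and Vaccaro \cite{bv} proved that approximating the IB to inverse-polynomial accuracy is NP-hard, even for the Lagrangian at a fixed multiplier. To our knowledge, no global algorithm polynomial in the number of digits and in $|\mathcal X|$ has been given, even for three labels.

In this paper, we identify when such an algorithm exists. Suppose that $P_{Y|X}$ has capacity at most $C$ and that $R$ has slope at most $\Lambda$ at $I$, where $C,\Lambda\ge1$. Theorem~\ref{thm:main} computes $R(I)$ and an encoder to $b$ bits in deterministic time
\[
(L+b)^{\exp(O(\Lambda C))},
\]
where $L$ is the input length. The exponent does not depend on the alphabets. For example, it is the same for all quantizations of an amplitude-limited Gaussian channel. Theorem~\ref{thm:lower} shows that, under the Exponential Time Hypothesis (ETH), the exponent must grow as $\exp(\Omega(\Lambda C))$. Capacity cannot be replaced by $I(X;Y)$ unless $\mathrm P=\mathrm{NP}$. Finally, Theorem~\ref{thm:rank} removes the slope condition when $P_{XY}$ has bounded rank, and shows with Theorem~\ref{thm:lower} that the optimal exponent for $K$ labels is $\Theta(K)$.

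The dual of the semi-relaxed model leaves one nonconvex task, which is to find the best single decoder. We show that a few inputs, called anchors, determine this decoder. Since the decoder update is convex in logarithmic coordinates, a sequence of convex programs recovers it from coarse information at the anchors.

Several ingredients are known. The rate-distortion view of the IB is from \cite{ht}, and the dual is essentially that of \cite{cb}. Guessing a small sample or a point of a small subspace follows \cite{akk,abs}. The anchors are selected by the barrier method of \cite{bss}. The last step is a Lyapunov--Schmidt reduction, a tool applied to soft clustering in \cite{pdg}. The lower bound uses a list-sum problem of the type studied in \cite{pw}.

\section{Problem Formulation}

Let $X$ and $Y$ take $M\ge2$ and $K\ge2$ values. As in \cite{abp}, write $p_i=P_X(x_i)>0$, $s_{ki}=P_{Y|X}(y_k|x_i)$, $w_{ji}=P_{T|X}(t_j|x_i)$ and $r_j=P_T(t_j)$. Let $s_i=(s_{ki})_k$. Logarithms are natural, and $H_2$ is the binary entropy.

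An instance consists of rational $p$, $s$ and $0\le I\le I(X;Y)$, of total bit length $L$. The alphabet of $T$ is unrestricted. The minimum in \eqref{RI} is attained, and $R$ is convex and at most $\log M$ \cite{ww}. The \emph{slope} $\lambda_I$ is the least nonnegative subgradient of $R$ at $I$. By convexity, $\lambda_I\le(\log M)/(I(X;Y)-I)$.

For $\eps=2^{-b}$ with $b\ge1$, an \emph{$\eps$-solution} is a rational encoder with
\[
I(T;Y)\ge I-\eps,\qquad I(T;X)\le R(I)+\eps .
\]
It also satisfies $I(T;X)\ge R(I)-\lambda_I\eps$, so it determines $R(I)$ to within $\eps\max\{1,\lambda_I\}$.

For rational $\Lambda\ge1$, we minimize the penalized cost
\[
F_\Lambda(w):=I(T;X)+\Lambda\,(I-I(T;Y))_+ ,
\]
whose minimum $R_\Lambda$ is at most $R(I)$. Suppose that $F_\Lambda(w)\le R_\Lambda+\eps$, and let $e=(I-I(T;Y))_+$. Then $(\Lambda-\lambda_I)e\le\eps$ and $\Lambda e\le1+\log M$. Hence $w$ is an $\eps$-solution if
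\begin{equation}\label{penalty}
\Lambda\ge\lambda_I+1\quad\text{or}\quad \Lambda\ge(1+\log M)/\eps .
\end{equation}

We may assume that the channel is positive. Put
\[
\eta=\big(\eps/(\Lambda MK)\big)^2,\qquad B=\log(K/\eta),
\]
and replace $Y$ by a uniform label with probability $\eta$. This increases neither the capacity nor the rank. It lowers $I(T;Y)$ by at most $\eta\log K+H_2(\eta)\le\eps/\Lambda$, so it changes $F_\Lambda$ by at most $\eps$. In all the algorithms we therefore assume $s_{ki}\ge e^{-B}$. Errors of order $\eps$ are removed by rescaling $\eps$.

We use two standard tools.

\emph{(T1)} Consider a convex function on a rational polytope, with a Lipschitz constant of polynomial bit length. If it can be evaluated to any precision in polynomial time, then it can be minimized to within $\eps$ in time polynomial in the data and $b$ \cite{gls}.

\emph{(T2)} Consider a rational polynomial of degree $D$ in $d$ variables, on a rational polytope with $\nu$ inequalities. An $\eps$-maximizer can be found in time $(\nu D)^{O(d)}$ times a polynomial in the bit lengths and $b$. This follows from the decision procedure of \cite{renegar} by bisection on the value and on the coordinates.

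Elementary functions and orthonormal bases are evaluated to polynomially many bits. This suffices because the maps below are contractions or have Lipschitz constants of polynomial bit length.

\section{Dual of the Semi-Relaxed IB Model}

Every posterior $P_{Y|T=t_j}$ lies in the polytope
\[
\cZ:=\{z\in\operatorname{aff}\{s_1,\dots,s_M\}:\ z_k\ge e^{-B}\ \ \forall k\},
\]
on which $0\le D(s_i\|z)\le B$. Following \cite{abp}, give each symbol $t_j$ a free decoder $z_j\in\cZ$. Then
\begin{equation}\label{relax}
E(w,z):=\sum_{i,j}p_iw_{ji}D(s_i\|z_j)\ge I(X;Y)-I(T;Y),
\end{equation}
since the difference is $\sum_jr_jD(P_{Y|T=t_j}\|z_j)$. Let $\delta=I(X;Y)-I$. For a finite set $Z\subset\cZ$ of decoders, the program
\begin{equation}\label{finite}
R_\Lambda(Z):=\min_w\ I(T;X)+\Lambda\,(E(w,z)-\delta)_+
\end{equation}
is convex, and its objective is at least $F_\Lambda(w)$.

To find a good set $Z$, define the concave functions
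\[
V_z(\alpha,\lambda):=\sum_ip_i\alpha_i-\lambda\delta-\log\sum_ip_ie^{\alpha_i-\lambda D(s_i\|z)}
\]
on the box $\cQ=[0,\Lambda B]^M\times[0,\Lambda]$. Write $V_Z=\min_{z\in Z}V_z$.

\begin{lemma}\label{lem:dual}
We have $\max_{\cQ}V_{\cZ}\le R_\Lambda$. For every finite nonempty $Z\subset\cZ$, we have $R_\Lambda(Z)\le\max_{\cQ}V_Z$.
\end{lemma}
\begin{proof}
Take any encoder, with its posteriors as decoders. We use the variational inequality
\begin{equation}\label{dv}
D(q\|p)\ge\sum_iq_if_i-\log\sum_ip_ie^{f_i}
\end{equation}
with $q=P_{X|T=t_j}$ and $f_i=\alpha_i-\lambda D(s_i\|z_j)$. Averaging over $j$ gives
\[
\sum_jr_jV_{z_j}\le I(T;X)+\lambda(I-I(T;Y))\le F_\Lambda(w),
\]
which proves the first claim.

For finite $Z$, the minimax theorem gives $\lambda\in[0,\Lambda]$ with
\begin{align*}
R_\Lambda(Z)+\lambda\delta&=\min_w\ I(T;X)+\lambda E(w,z)\\
&=\min_r\ -\sum_ip_i\log\sum_jr_je^{-\lambda D(s_i\|z_j)} .
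\end{align*}
At an optimal $r$, let $\alpha_i=-\log\sum_jr_je^{-\lambda D(s_i\|z_j)}\in[0,\Lambda B]$. Optimality of $r$ means that $\sum_ip_ie^{\alpha_i-\lambda D(s_i\|z_j)}\le1$ for all $j$. Thus $V_Z(\alpha,\lambda)\ge R_\Lambda(Z)$.
\end{proof}

Evaluating $V_{\cZ}$ amounts to the following \emph{decoder problem}. Given $\lambda\in[0,\Lambda]$ and weights $a_i\propto p_ie^{\alpha_i}$ with $\max_ia_i=1$, find $z\in\cZ$ that maximizes
\begin{equation}\label{G}
G(z):=\sum_{i=1}^Ma_ie^{-\lambda D(s_i\|z)}
\end{equation}
to within $\eps$. Its optimal value $G^*$ lies in $[1,M]$.

\begin{theorem}\label{thm:reduce}
An encoder with $F_\Lambda(w)\le R_\Lambda+O(\eps)$ can be computed by solving $O(M^2B)$ decoder problems, with additional time polynomial in $L$ and $B$.
\end{theorem}
\begin{proof}
Run the central-cut ellipsoid method \cite{gls} from a ball around $\cQ$. At a center outside $\cQ$, cut with a violated box constraint. At a center $x\in\cQ$, solve the decoder problem. As $G^*\ge1$, this gives $z$ with $V_z(x)\le V_{\cZ}(x)+2\eps$. Compute a rational vector $v$ with $|(v-\nabla V_z(x))\cdot(x'-x)|\le\eps$ for all $x'\in\cQ$. Discard the points with $v\cdot(x'-x)<0$. If $v=0$, discard all points and stop. By concavity and Lemma~\ref{lem:dual}, a point $x'\in\cQ$ discarded in this step satisfies
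\[
V_z(x')\le V_z(x)+\eps\le R_\Lambda+3\eps .
\]

Put $\mu=\eps/(4\Lambda B)$. After $O(M^2B)$ steps, the remaining volume is below $\mu^{M+1}\operatorname{vol}(\cQ)$. Let $Z$ be the set of decoders found, and let $\hat x$ maximize $V_Z$ on $\cQ$. Some point $x'$ of $\hat x+\mu(\cQ-\hat x)$ has been discarded. The concave function $V_Z$ varies by at most $4\Lambda B$ on $\cQ$, so
\[
R_\Lambda(Z)\le V_Z(\hat x)\le V_Z(x')+\eps\le R_\Lambda+4\eps .
\]

It remains to solve \eqref{finite}. Mixing with the uniform encoder shows that the restriction $w_{ji}\ge\mu/|Z|$ costs at most $\eps$. Under this restriction, (T1) applies.
\end{proof}

\section{The Anchored Search Algorithm}

In this section, we solve the decoder problem for channels of capacity at most $C$. The case $\lambda=0$ is trivial, so let $0<\lambda\le\Lambda$.

\subsection{Algorithm Derivation and Implementation}

The function $G$ vanishes on the boundary of the simplex. Hence a maximizer $z^*$ over the simplex is interior, and its first-order condition is
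\begin{equation}\label{stat}
z^*_k=\frac1{G^*}\sum_is_{ki}\,a_ie^{-\lambda D(s_i\|z^*)} .
\end{equation}
This has the form of the decoder update in ABP, and it shows that $z^*\in\cZ$. Fix such a $z^*$, and put
\[
\theta^*=\log z^*\in[-B,0]^K,\qquad g^*=\log G^*\in[0,B].
\]

\subsubsection{Splitting the Channel}
By linear programming, find $m\in\mathbb R^K$ that minimizes $\kappa:=\sum_km_k$ subject to
\begin{equation}\label{lp}
m_k\ge\frac1K\quad\forall k,\qquad\sum_k(s_{ki}-m_k)_+\le\frac1{4\Lambda}\quad\forall i .
\end{equation}
Define nonnegative matrices by $A_{ik}=\min\{s_{ki},m_k\}$ and $A'_{ik}=s_{ki}-A_{ik}$. Give $\mathbb R^K$ and $\mathbb C^K$ the Hilbert norm $\|x\|^2=\sum_km_k|x_k|^2$. Then $(Ax)_i=\langle v_i,x\rangle$ for $v_i=(A_{ik}/m_k)_k$, and $\|v_i\|\le1$. Consequently,
\begin{equation}\label{norms}
\begin{gathered}
\|Ax\|_\infty\le\min\{\|x\|,\|x\|_\infty\},\\
\|x\|\le\sqrt\kappa\,\|x\|_\infty,\qquad
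\lambda\|A'x\|_\infty\le\tfrac14\|x\|_\infty .
\end{gathered}
\end{equation}

Let $c_i=\log a_i+\lambda H(s_i)$. For $u\in\mathbb R^M$, let $\Theta(u)$ be the solution $\theta\in\mathbb R^K$ of
\begin{equation}\label{Theta}
\theta_k=\log\sum_is_{ki}\exp\big(c_i+u_i+\lambda(A'\theta)_i\big).
\end{equation}
The right side is a $1/4$-contraction in $\|\cdot\|_\infty$, so $\Theta(u)$ is unique and can be computed by iteration. Condition \eqref{stat} becomes
\begin{equation}\label{fix}
\theta^*=\Theta(u^*),\qquad u^*:=\lambda A\theta^*-g^*\one .
\end{equation}

\subsubsection{Guessing the Anchors}
Set
\[
n=\lceil512\Lambda^4\kappa^2\rceil,\qquad\tau=1/(10^5\Lambda^4\kappa).
\]
We enumerate all sets $\mathcal J$ of at most $n$ inputs, called \emph{anchors}. Let $U=\operatorname{span}\{v_i:i\in\mathcal J\}$, and let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $U$ and $U^\perp$. We also guess $y\approx\Pi\theta^*$ and $g\approx g^*$. The number $g$ and the coordinates of $y$ in an orthonormal basis of $U$ range over the multiples of $\tau/n$ of modulus at most $\sqrt\kappa B+1$.

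\subsubsection{Locating $\theta^*$ by Convex Programs}
Suppose that $\|\tilde\theta-\theta^*\|_\infty\le h$. This holds initially for $\tilde\theta=0$ and $h=B$. For each input $i$, compute
\begin{equation}\label{cvx}
t_i=\min_{\|\theta-\tilde\theta\|_\infty\le h}\big(A\Theta(\lambda A\theta-g\one)\big)_i+2\Lambda\|\Pi\theta-y\|
\end{equation}
to within $\tau$. Then update
\begin{equation}\label{update}
\tilde\theta\leftarrow\Theta(\lambda t-g\one),\qquad h\leftarrow h/2+13\Lambda^2\tau,
\end{equation}
where each coordinate of $\tilde\theta$ is computed to within $\tau$.

\subsubsection{Optimizing the Anchor Coordinates}
For $(y',g')$ near $(y,g)$, iterate the map
\begin{equation}\label{ls}
x\mapsto\Pi^\perp\Theta\big(\lambda A(y'+x)-g'\one\big)
\end{equation}
on $U^\perp$, starting from $\Pi^\perp\tilde\theta$. At the limit $x$, put $\theta=\Theta(\lambda A(y'+x)-g'\one)$ and
\begin{equation}\label{Psi}
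\Psi(y',g'):=\frac{\sum_i\exp(c_i+\lambda s_i\cdot\theta)}{\big(\sum_ke^{\theta_k}\big)^\lambda}.
\end{equation}
For real arguments, $\Psi=G(z)$ with $z\propto e^\theta$. By \eqref{Theta}, this $z$ is a convex combination of the $s_i$, so it lies in $\cZ$. We make it rational by rounding the weights. The function $\Psi$ has at most $n+1$ variables, and we maximize it through polynomial interpolation.

Algorithm~\ref{alg} collects these steps. A guess is abandoned if it exceeds the time bound proved below for a correct guess.

\begin{algorithm}
\caption{Anchored search for the decoder problem}\label{alg}
\begin{algorithmic}
\STATE{\bf Input} $s$, $a$, $\lambda$, $\Lambda$, $\eps$
\STATE Solve \eqref{lp}, and form $A$, $A'$, $n$, $\tau$
\FOR{every guess $(\mathcal J,y,g)$}
\STATE $\tilde\theta\leftarrow0$, $h\leftarrow B$
\STATE Apply \eqref{cvx} and \eqref{update} for $\lceil\log_2(B/\tau)\rceil$ rounds
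\STATE Interpolate $\Psi$ on the cube of half-width $\tau/n$ at $(y,g)$
\STATE Maximize the interpolant by (T2), and record the decoder
\ENDFOR
\STATE{\bf Return} the recorded decoder with the largest $G$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

Capacity enters only through the next bound.

\begin{lemma}\label{lem:kappa}
We have $1\le\kappa\le1+e^{1+4\Lambda C}$.
\end{lemma}
\begin{proof}
The capacity-achieving output law $Q$ satisfies $D(s_i\|Q)\le C$ for all $i$ \cite{ct}. Write this divergence as the sum of the nonnegative terms $s_{ki}\log(s_{ki}/Q_k)-s_{ki}+Q_k$. If $s_{ki}>e^{1+4\Lambda C}Q_k$, the $k$-th term is at least $4\Lambda Cs_{ki}$. Such labels therefore have $s_i$-mass at most $1/(4\Lambda)$. Thus $m_k=1/K+e^{1+4\Lambda C}Q_k$ is feasible in \eqref{lp}. The lower bound follows from $m_k\ge1/K$.
\end{proof}

\begin{lemma}\label{lem:Theta}
The following hold in the norm $\|\cdot\|_\infty$.

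(i) Each $\Theta_k$ is convex and nondecreasing on $\mathbb R^M$, and $\Theta$ is $2$-Lipschitz there.

(ii) $\Theta$ extends to a holomorphic $4$-Lipschitz map on the complex ball $\|u-u^*\|_\infty<1/10$. There, with $P:=D\Theta(u^*)$,
\[
\|D\Theta(u)-P\|_{\infty\to\infty}\le80\|u-u^*\|_\infty .
\]
\end{lemma}
\begin{proof}
Iterate \eqref{Theta} from $\theta=0$. Log-sum-exp is convex and nondecreasing, and $A'\ge0$. Hence every iterate is convex and nondecreasing in $u$, and so is the limit. Its Lipschitz constant is at most $1/(1-1/4)\le2$.

For (ii), write \eqref{Theta} in terms of $\xi=\theta-\theta^*$ as
\[
\xi=\mathcal L(u-u^*+\lambda A'\xi),\qquad\mathcal L_k(\zeta)=\log\sum_i\pi_{ki}e^{\zeta_i},
\]
where each $(\pi_{ki})_i$ is a probability vector by \eqref{fix}. For complex $\|\zeta\|_\infty\le1/5$, the sum is within $1/4$ of $1$. The gradient of $\mathcal L_k$ then has $\ell_1$-norm at most $\frac43e^{1/5}<2$. So $\mathcal L$ is $2$-Lipschitz on this ball, and $\mathcal L(0)=0$.

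For $\|u-u^*\|_\infty<1/10$, the equation is therefore given by a $1/2$-contraction of the ball $\|\xi\|_\infty\le2/5$. Its fixed point is $4$-Lipschitz in $u$, and it is holomorphic as a uniform limit of iterates. Finally, $D\Theta-P$ has norm at most $8$ and vanishes at $u^*$. The Schwarz lemma on complex lines through $u^*$ gives the last bound.
\end{proof}

By (i), $P$ is nonnegative with row sums at most $2$. The next lemma shows that a few anchors capture every direction that $PA$ does not strongly contract.

\begin{lemma}\label{lem:anchor}
There is a set $\mathcal J$ of at most $n$ anchors such that
\begin{equation}\label{anchor}
\|PAx\|\le\frac{\|x\|}{8\Lambda^2\sqrt\kappa}\qquad\forall x\in U^\perp .
\end{equation}
\end{lemma}
\begin{proof}
Let $\omega_i=2\sum_km_kP_{ki}$ and $S=\sum_i\omega_i\,v_i\otimes v_i$. Then $\operatorname{tr}S\le4\kappa$, and Cauchy--Schwarz gives $\|PAx\|^2\le\langle x,Sx\rangle$. For a subspace $W$, let $S_W$ be the compression of $S$ to $W$. We claim that for each integer $j\ge0$, the orthogonal complement $W$ of at most $j$ of the $v_i$ satisfies
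\[
4\kappa-\tfrac j2S_W\succ0,\qquad\operatorname{tr}\big[S_W(4\kappa-\tfrac j2S_W)^{-1}\big]\le1 .
\]
This holds for $j=0$. Assume it for $j$. If $S_W=0$, the same $W$ works for $j+1$, so suppose that $S_W\ne0$.

Let $\beta_l\in[0,1]$ be the eigenvalues of the operator in the trace. Replacing $j$ by $j+1$ changes them to $\beta_l'=\beta_l/(1-\beta_l/2)$. Thus $N:=4\kappa-\frac{j+1}2S_W\succ0$ and $\sum_l\beta'_l\le2$. The trace grows by $\frac12\sum_l\beta_l\beta_l'\le\frac12\sum_l\beta_l'^2$.

Let $\bar v_i$ be the projection of $v_i$ onto $W$. If $\bar v_i\neq0$, the compression of $N$ to $W\cap v_i^\perp$ has inverse
\[
N^{-1}-\frac{N^{-1}\bar v_i\otimes N^{-1}\bar v_i}{\langle\bar v_i,N^{-1}\bar v_i\rangle}.
\]
Adding the anchor $i$ therefore lowers the trace by
\[
\frac{\langle\bar v_i,N^{-1}S_WN^{-1}\bar v_i\rangle}{\langle\bar v_i,N^{-1}\bar v_i\rangle}.
\]
With weights $\omega_i$, the numerators sum to $\sum_l\beta_l'^2$ and the denominators sum to $\sum_l\beta_l'\le2$. So some $i$ lowers the trace by at least $\frac12\sum_l\beta_l'^2$, which proves the claim.

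For $j=n$, we obtain $\|S_W\|\le8\kappa/n\le1/(64\Lambda^4\kappa)$.
\end{proof}

Call a guess \emph{correct} if $\mathcal J$ satisfies \eqref{anchor} and each coordinate of $(y,g)$ is within $\tau/n$ of that of $(\Pi\theta^*,g^*)$. A correct guess exists, and it satisfies $\|y-\Pi\theta^*\|\le\tau$ and $|g-g^*|\le\tau$.

Inequality \eqref{anchor} concerns only the derivative at the unknown maximizer. Convexity makes it effective over the whole initial box.

\begin{lemma}\label{lem:locate}
The programs \eqref{cvx} are convex. For a correct guess, each update preserves $\|\tilde\theta-\theta^*\|_\infty\le h$, and the last round ends with $h\le27\Lambda^2\tau$.
\end{lemma}
\begin{proof}
Convexity follows from Lemma~\ref{lem:Theta}(i) and $A\ge0$. The point $\theta^*$ is feasible in \eqref{cvx}, so the minimum is at most $(A\theta^*)_i+2\tau+2\Lambda\tau$.

Now take any feasible $\theta$, and let $\Delta=\theta-\theta^*$. Then $\|\Delta\|\le2\sqrt\kappa h$. A convex function lies above its tangent, so coordinatewise
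\[
A\Theta(\lambda A\theta-g\one)\ge A\theta^*+\lambda APA\Delta-2\tau\one .
\]
By \eqref{norms} and \eqref{anchor},
\begin{align*}
\lambda\|APA\Pi\Delta\|_\infty&\le2\Lambda\|\Pi\Delta\|\le2\Lambda\|\Pi\theta-y\|+2\Lambda\tau,\\
\lambda\|APA\Pi^\perp\Delta\|_\infty&\le\Lambda\|PA\Pi^\perp\Delta\|\le h/(4\Lambda).
\end{align*}
The penalty in \eqref{cvx} cancels the term $2\Lambda\|\Pi\theta-y\|$. Including the numerical error, we get
\[
\|t-A\theta^*\|_\infty\le5\Lambda\tau+h/(4\Lambda).
\]
Since $\Theta$ is $2$-Lipschitz, the new $\tilde\theta$ has error at most
\[
2\big(5\Lambda^2\tau+h/4+\tau\big)+\tau\le h/2+13\Lambda^2\tau .
\]
After $j$ rounds, $h\le2^{-j}B+26\Lambda^2\tau$.
\end{proof}

\begin{lemma}\label{lem:chart}
For a correct guess, $\Psi$ is holomorphic with $|\Psi|\le2M$ on the complex domain
\[
\|y'-\Pi\theta^*\|<3\tau,\qquad|g'-g^*|<3\tau .
\]
On this domain, the iteration \eqref{ls} converges with ratio $1/2$. Moreover, $\Psi(\Pi\theta^*,g^*)=G^*$.
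\end{lemma}
\begin{proof}
Let $x^*=\Pi^\perp\theta^*$ and
\[
\varrho=100\Lambda^2\sqrt\kappa\,\tau=1/(1000\Lambda^2\sqrt\kappa).
\]
Consider the ball $\|x-x^*\|\le\varrho$ in the complexification of $U^\perp$. It contains the starting point, by Lemma~\ref{lem:locate}. On this ball, $u=\lambda A(y'+x)-g'\one$ satisfies
\[
\|u-u^*\|_\infty\le\Lambda\varrho+6\Lambda\tau\le2\Lambda\varrho<1/10 .
\]
By \eqref{norms}, \eqref{anchor} and Lemma~\ref{lem:Theta}(ii), the derivative of \eqref{ls} has norm at most
\[
\frac{\Lambda}{8\Lambda^2\sqrt\kappa}+\Lambda\sqrt\kappa\cdot160\Lambda\varrho<\frac12 .
\]
The map moves $x^*$ by at most $4\sqrt\kappa\cdot6\Lambda\tau<\varrho/4$. It is therefore a contraction of the ball into itself. Its fixed point is holomorphic in $(y',g')$, and by \eqref{fix} it equals $x^*$ at $(\Pi\theta^*,g^*)$. At that point, $\theta=\theta^*$ and $\Psi=G^*$.

In general, $\|\theta-\theta^*\|_\infty\le8\Lambda\varrho\le1/(5\Lambda)$. The numerator of \eqref{Psi} thus has modulus at most $e^{1/5}G^*$. The estimate for $\mathcal L$ in Lemma~\ref{lem:Theta}, with weights $z_k^*$, gives $\lambda|\log\sum_ke^{\theta_k}|\le2/5$. Hence $|\Psi|\le e^{3/5}G^*\le2M$.
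\end{proof}

\begin{theorem}\label{thm:main}
Let $\Lambda,C\ge1$, with $\Lambda$ a given integer. If $P_{Y|X}$ has capacity at most $C$ and $\lambda_I\le\Lambda$, then a $2^{-b}$-solution can be computed deterministically in time
\[
(L+b)^{\exp(O(\Lambda C))}.
\]
\end{theorem}
\begin{proof}
Replace $\Lambda$ by $\Lambda+1$. By \eqref{penalty} and Theorem~\ref{thm:reduce}, it suffices to analyze Algorithm~\ref{alg}.

Consider a correct guess. Its cube contains $(\Pi\theta^*,g^*)$. Rescale the cube to $[-1,1]^d$, where $d\le n+1$. By Lemma~\ref{lem:chart}, $|\Psi|\le2M$ on the polydisc of radius $2$. By Cauchy's estimates, truncating the Taylor series at degree $D$ in each variable gives an error of at most $2Md\,2^{d-D}$ on the cube.

Tensor interpolation at Chebyshev nodes has operator norm at most $(D+1)^d$. So for some $D=O((n+B)^2)$, the interpolant is within $\eps$ of $\Psi$ on the cube. Its $(D+1)^d$ data values are computed by the contraction \eqref{ls}. Then (T2) yields a decoder with $G\ge G^*-O(\eps)$. Incorrect guesses do no harm, because every candidate lies in $\cZ$ and is compared by evaluating $G$.

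There are $(nMB)^{O(n)}$ guesses. By (T1) and (T2), each costs $L^{O(1)}(nB)^{O(n)}$. The total time is therefore $(L+b)^{O(n\log n)}$. Lemma~\ref{lem:kappa} gives $n\log n=\exp(O(\Lambda C))$.
\end{proof}

The slope hypothesis is used only in \eqref{penalty}. The minimization of $F_\Lambda$ also works with $I=\lceil\log K\rceil$, where $F_\Lambda$ equals $I(T;X)-\Lambda I(T;Y)$ plus a constant. Hence, at every fixed rational multiplier, the IB Lagrangian of a channel of bounded capacity can be minimized to $b$ bits in polynomial time.

\section{Hardness Results}

This section shows that the growth of the exponent in Theorem~\ref{thm:main} is necessary. Auxiliary symbols are local to the section.

ETH states that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$. Combine the sparsification lemma \cite{ipz} with the textbook reduction to Subset Sum. This gives $c_0>0$ such that Subset Sum with $d$ positive integers of $O(d)$ bits cannot be solved in time $O(2^{c_0d})$.

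Given such an instance with target $t_0\ge1$, divide the integers into $J\le d/2$ groups of size at most $\lceil d/J\rceil$. List the subset sums of each group, padded with zeros to length $n=2^{\lceil d/J\rceil}$. Add a list with index $0$ and entries $(-t_0,0,\dots,0)$. The instance is solvable exactly when one entry from each list, with $-t_0$ from list $0$, can be chosen with total zero. We call a rational number \emph{short} if it is computable in time $(nd)^{O(1)}$.

\subsection{Encoding Lists by Fractional Monomials}

Each list will be encoded by three labels. Put
\[
\phi(y)=c\sum_{r=1}^{n-1}y^r-1-y^n,\qquad c=\frac2{n-3/2}.
\]
For $1\le r\le n-1$, the coefficients of $y^r$ and $y^{2n-r}$ in $\phi^2$ equal $(r-1)c^2-2c\le-c^2/2$. Thus in $(v-\phi(y))^2$, every monomial whose degree in $y$ is not a multiple of $n$ has a negative coefficient.

Also, $\phi(1)>1/n$, and $|\phi'|\le9n$ on $[1,1+1/n]$. So $\phi\ge1/(2n)$ at the nodes $\xi_r=1+r/(18n^3)$, $1\le r\le n$.

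Let $W(y)=\prod_r(y-\xi_r)$. For $0\le j\le J$, let $\ell_j$ be the polynomial of degree less than $n$ whose value at $\xi_r$ is entry $r$ of list $j$. In nonnegative variables $y_j,v_j,v_j'$, define
\begin{gather*}
e_{j1}=v_j-\phi(y_j),\qquad e_{j2}=v_j-\phi(y_j)-\sigma W(y_j),\\
e_{j3}=v_j'-\phi(y_j)-\sigma\ell_j(y_j),\qquad e_0=\sum_j(v_j'-v_j).
\end{gather*}
Choose a short $\sigma>0$ so small that the negative coefficients above stay negative in each $e_{jl}^2$, and $\phi+\sigma\ell_j>0$ at all nodes. For $\mu>0$, let
\[
F=e_0^2+\sum_{j,l}e_{jl}^2-\mu\,(v_0'-v_0)^2 .
\]

A choice of list entries with total zero gives a positive rational point at which all the $e$'s vanish. For a choice of zero entries, $F$ and its gradient vanish at that point. For a solution of the instance, $F=-\mu\sigma^2t_0^2$ there.

\begin{lemma}\label{lem:F}
There is a short $\mu>0$ such that $F\ge0$ on the nonnegative orthant whenever the instance is unsolvable.
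\end{lemma}
\begin{proof}
Let $\xi$ be a node nearest to $y\ge0$. Every other node is at distance at least $(1+y)/(144n^3)$ from $y$. The polynomial $(\ell_j(y)-\ell_j(\xi))/(y-\xi)$ has degree less than $n$ and short coefficients. Hence $|\ell_j(y)-\ell_j(\xi)|\le C_0|W(y)|$ for a short $C_0$.

At a given point, let $e$ be the largest modulus among $e_0$ and the $e_{jl}$. Let $l_j$ be the entry of list $j$ at a node nearest to $y_j$. Since $\sigma|W(y_j)|\le2e$, we have
\[
|v_j'-v_j-\sigma l_j|\le C_1e,\qquad C_1=2+2C_0 .
\]
If $l_0=0$, then $|v_0'-v_0|\le C_1e$. Otherwise $\sum_jl_j$ is a nonzero integer, so $\sigma\le(1+(J+1)C_1)e$. In both cases, $|v_0'-v_0|\le C_2e$ with $C_2=C_1+t_0(1+(J+1)C_1)$. Take $\mu=C_2^{-2}$.
\end{proof}

\subsection{Construction of the Source}

Use $K=3J+5$ labels: two labels $\circ$ and $*$, and one for each variable. Substitute
\[
y_j=(z_{y_j}/z_\circ)^{1/n},\quad v_j=z_{v_j}/z_\circ,\quad v_j'=z_{v_j'}/z_\circ ,
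\]
and expand
\[
\Gamma(z):=\Big(\sum_kz_k\Big)^2-\eta\,z_\circ^2F=\sum_ta_tz^t .
\]
The exponent vectors $t$ are nonnegative and have sum $2$. The nonintegral ones have positive coefficients, by the choice of $\phi$ and $\sigma$. A sufficiently small short $\eta>0$ makes the other coefficients positive as well.

Let $z^0$ be the probability vector with $z^0_*=1/2$ that corresponds to a choice of zero entries. Then $\Gamma(z^0)=1$ and $\nabla\Gamma(z^0)=2\cdot\one$. The inputs of the source are the exponent vectors, with
\[
p_t=a_t(z^0)^t,\qquad s_t=t/2 .
\]
These numbers are short, because the nodes are rational. The two identities at $z^0$ say that $\sum_tp_t=1$ and $P_Y=z^0$.

\begin{lemma}\label{lem:gap}
There are short $I,\gamma>0$ with $\lambda_I\le3$ such that $R(I)\ge2I$ if the instance is unsolvable, and $R(I)\le(2-\gamma)I$ if it is solvable.
\end{lemma}
\begin{proof}
For an input law $q$, let $\bar q=\sum_tq_ts_t$. Note that $\Gamma(z)=\sum_tp_t(z/z^0)^t$.

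In the unsolvable case, Lemma~\ref{lem:F} and continuity give $\Gamma\le1$ on the simplex. Inequality \eqref{dv} with $f_t=\log(\bar q/z^0)^t$ yields $D(q\|p)\ge2D(\bar q\|z^0)$. Averaging over the posteriors of any encoder gives $I(T;X)\ge2I(T;Y)$.

In the solvable case, a solution gives a positive probability vector $z^1$ with $z^1_*=1/2$ and $\log\Gamma(z^1)\ge\zeta$. Here $\zeta\in(0,1]$ is short and can be chosen without knowing the solution. For $q_t=p_t(z^1/z^0)^t/\Gamma(z^1)$,
\begin{align*}
D(q\|p)&=2\sum_k\bar q_k\log(z^1_k/z^0_k)-\log\Gamma(z^1)\\
&\le2D(\bar q\|z^0)-\zeta .
\end{align*}
Let $T$ be binary, with posterior $q$ occurring with probability $\beta=\zeta p_{\min}/8$. The other posterior is $q'=(p-\beta q)/(1-\beta)$, and $D(q'\|p)\le\chi^2(q'\|p)\le4\beta^2/p_{\min}$. Therefore
\[
I(T;X)-2I(T;Y)\le-\beta\zeta+\frac{4\beta^2}{p_{\min}}=-\gamma,
\]
where $\gamma:=\zeta^2p_{\min}/16$. Put $I=\gamma/2$. Then $I\le I(T;Y)\le1$, and time-sharing with a constant gives $R(I)\le(2-\gamma)I$.

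For the slope, observe that the input indexed by the monomial $z_*^2$ has probability $1/4$ and always produces the label $*$. Its indicator has rate $H_2(1/4)<0.57$ and relevance at least $\log2-\frac34H_2(1/3)>0.21$. Since $I\le1/128$, convexity gives $\lambda_I\le0.57/0.2<3$ in both cases.
\end{proof}

\subsection{Lower Bounds on the Exponent}

\begin{theorem}\label{thm:lower}
Under ETH, there are constants $c_1>0$ and $K_0$ with the following properties.

(i) For each $K\ge K_0$, no algorithm finds $2^{-b}$-solutions in time $O((L+b)^{c_1K})$ for all instances with at most $K$ labels and $\lambda_I\le3$.

(ii) Let $\Lambda\ge3$ be an integer, and suppose that $K:=\lfloor e^{\Lambda C/3}\rfloor\ge K_0$. No algorithm finds $2^{-b}$-solutions in time $O((L+b)^{c_1K})$ for all instances with capacity at most $C$ and $\lambda_I\le\Lambda$.
\end{theorem}
\begin{proof}
Take $J=\lfloor(K-5)/3\rfloor$ and the least $b$ with $\eps=2^{-b}\le\gamma I/8$. By Lemma~\ref{lem:gap}, an $\eps$-solution has rate at least $2I-2\eps$ in the unsolvable case, and at most $2I-7\eps$ in the solvable case. It therefore decides Subset Sum.

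We have $L+b\le(nd)^{O(1)}$ with an absolute constant in the exponent, and $K/J\le4$ for large $K$. An algorithm as in (i) would thus decide Subset Sum in time $2^{O(c_1d)}d^{O(K)}$. This contradicts ETH for small $c_1$.

For (ii), pass $Y$ through an erasure channel that preserves it with probability $3/\Lambda$. Every $I(T;Y)$ is multiplied by $3/\Lambda$. The new capacity is at most $(3/\Lambda)\log K\le C$, and the slope at the threshold $3I/\Lambda$ is at most $\Lambda$. A $(3\eps/\Lambda)$-solution of the new instance is an $\eps$-solution of the old one, so (i) applies.
\end{proof}

The same construction shows that a bound on $I(X;Y)$ cannot replace the bound on capacity. With $J=\lfloor d/2\rfloor$, the reduction runs in polynomial time. Use the resulting source with probability $\beta$, and otherwise output a new fixed pair of symbols.

The indicator $V$ of the first case is a function of $X$ and also of $Y$. Hence $I(T;X)=I(T;V)+\beta I(T;X|V=1)$, and likewise for $Y$. Since all chords of $R$ have slope at least $1$, the new function satisfies
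\[
R_{\rm new}\big(H_2(\beta)+\beta I\big)=H_2(\beta)+\beta R(I).
\]
Its slope is below $3$ near this point, so the threshold can be rounded to a rational. The new mutual information is at most $H_2(\beta)+\beta\log K$. Taking $\beta=1/K$, the problem is NP-hard even when $\lambda_I\le3$ and $I(X;Y)\le1$.

\section{Conclusion}

For bounded capacity and slope, the global optimum of the IB problem can be computed in time polynomial in the alphabet sizes and in the number of digits. Under ETH, the best exponent grows as $\exp(\Theta(\Lambda C))$, and it is $\Theta(K)$ for $K$ labels. These are complexity results. Our constants are far too large for the algorithms to compete with ABP in practice, and the constant in $\Theta(\Lambda C)$ remains undetermined.

\appendix[Algorithm for the Bounded-Rank Case]

Let $\rho\le\min\{M,K\}$ be the rank of $P_{XY}$, so that $\cZ$ has dimension $\rho-1$. In this case, the decoder problem can be solved efficiently even for exponentially large multipliers.

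\begin{theorem}\label{thm:rank}
For every instance, an $\eps$-solution can be computed deterministically in time
\[
L^{O(1)}\big(K\log(M/\eps)\big)^{O(\rho)}.
\]
\end{theorem}
\begin{proof}
Take $\Lambda=\lceil(1+\log M)/\eps\rceil$, so that $B=O(\log(MK/\eps))$. By \eqref{penalty} and Theorem~\ref{thm:reduce}, it suffices to solve the decoder problem with $\lambda>0$. On the simplex,
\[
G(z)=\sum_ia_i\prod_k\varphi_{ki}(z_k),\quad
\varphi_{ki}(x)=\Big(\frac x{s_{ki}}\Big)^{\lambda s_{ki}}e^{\lambda(s_{ki}-x)},
\]
and $0\le\varphi_{ki}\le1$ on the positive axis.

For $c>0$, let $\varrho(c)=\frac14\min\{c,\sqrt{c/\lambda}\}$. On the complex disc $|x-c|\le2\varrho(c)$,
\[
|x|-\operatorname{Re}x\le\frac{(\operatorname{Im}x)^2}{2\operatorname{Re}x}\le\frac1{4\lambda}.
\]
Hence $|\varphi_{ki}(x)|=\varphi_{ki}(|x|)e^{\lambda(|x|-\operatorname{Re}x)}\le e^{1/4}$ there. So on the interval $|x-c|\le\varrho(c)$, every $\varphi_{ki}$ is within $2^{1-D}$ of its Taylor polynomial of degree $D$ at $c$.

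Since $G^*\ge1$, some input $i$ satisfies $\lambda D(s_i\|z^*)\le\log M$. We try all $i$. The inequality $D(s_i\|z)\ge\sum_k(\sqrt{s_{ki}}-\sqrt{z_k})^2$ places each $z_k^*$ in the window
\[
e^{-B}\le x\le1,\qquad|\sqrt{\lambda x}-\sqrt{\lambda s_{ki}}|\le\sqrt{\log M}.
\]
This window is covered by $O(B)$ rational intervals, each contained in an interval of the above kind. Indeed, below $1/\lambda$ each interval advances $\log x$ by a constant, and above $1/\lambda$ it advances $\sqrt{\lambda x}$ by a constant.

The endpoints define $O(KB)$ hyperplanes. They divide $\cZ$ into $(KB)^{O(\rho)}$ cells, which can be listed by adding one hyperplane at a time and using linear programming. On the closure of a cell inside the windows, each $z_k$ stays in one interval. Replace every $\varphi_{ki}$ by its Taylor polynomial of degree $D=O(B)$. This approximates $G$ to within $\eps$ by a polynomial of degree $KD$ in $\rho-1$ variables. Apply (T2) on each cell, and return the best decoder.
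\end{proof}

By Theorem~\ref{thm:lower}(i), the exponent $O(\rho)$ cannot be improved to $o(\rho)$ under ETH.

\end{document}
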